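\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,times}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Global Convergence of Projection Approximation\\ Subspace Tracking via Volume Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection approximation subspace tracking (PAST), introduced by Yang in 1995, is a standard method for estimating the principal subspace of a data stream. The same recursion is the online Hebbian/anti-Hebbian algorithm of Pehlevan, Hu and Chklovskii. Its mean differential equation is well understood. Convergence of the recursion itself has remained open, because it inverts a matrix built from its own outputs, and this matrix was not known to stay away from singularity. We prove convergence for the unmodified recursion, with no projection, no orthonormalisation and no smallness condition on the initial gain. There are two main results.
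\begin{enumerate}[i)]
\item For independent inputs with bounded densities, and gains of order $t^{-\alpha}$ with $1/2<\alpha\le1$, we determine exactly the initial states from which the algorithm converges almost surely. They include all states with filters of full rank. For i.i.d.\ inputs and the classical gain, $2+\varepsilon$ moments suffice.
\item With the classical gain, the algorithm converges from almost every initial state on \emph{every} bounded input sequence whose empirical second moment matrix has a positive definite limit.
\end{enumerate}
The proof combines an exact tracking identity with a volume argument: near degeneracy the recursion expands volume faster than the state space can accommodate.
\end{abstract}

\section{Introduction}

Many tasks in signal processing and learning require the leading eigenspace of a covariance matrix which is only seen through a stream of samples. Methods that orthonormalise their estimate after each sample are stable by construction. However, orthonormalisation is costly, and it is not available to a network whose units only hold local information. A widely used alternative maintains a small auxiliary matrix, which is expected to produce orthonormality in the long run.

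We study the following algorithm of this type. Fix $1\le k<n$. The state is a pair $(\bar W,\bar M)$, where $\bar W$ is a $k\times n$ matrix and $\bar M$ is a symmetric positive definite $k\times k$ matrix. On receiving the input $\xi_t\in\R^n$, the algorithm computes
\begin{equation}\label{eq:alg}
\begin{aligned}
\bar y_t&=\bar M_{t-1}^{-1}\bar W_{t-1}\xi_t,\\
\bar W_t&=\bar W_{t-1}+\eta_t(\bar y_t\xi_t'-\bar W_{t-1}),\\
\bar M_t&=\bar M_{t-1}+\eta_t(\bar y_t\bar y_t'-\bar M_{t-1}).
\end{aligned}
\end{equation}
Here a prime denotes transposition and $\eta_t\in(0,1)$ is a gain. The estimate is the row space of the \emph{filter matrix} $F_t=\bar M_t^{-1}\bar W_t$. Eliminating $\bar W_t$ gives
\begin{equation}\label{eq:past}
F_t=F_{t-1}+\eta_t\bar M_t^{-1}\bar y_t\,(\xi_t-F_{t-1}'\bar y_t)'.
\end{equation}
For the \emph{classical gain} $\eta_t=1/(t+t_0)$, this is Yang's PAST algorithm without forgetting~\cite{yang95}. In other variables, it is also the neural network of Pehlevan, Hu and Chklovskii~\cite{phc}. For general gains it is the online similarity matching algorithm of~\cite{psc}, with equal rates for the feedforward weights $\bar W$ and the lateral weights $\bar M$. We make the following standard choice.

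\begin{assumption}\label{ass:gain}
The gains are $\eta_t=\gamma(t+t_0)^{-\alpha}$, with $1/2<\alpha\le1$, $\gamma>0$, $t_0\ge0$ and $\eta_1<1$.
\end{assumption}

The question is whether \eqref{eq:alg} finds the principal subspace. The obstacle is visible in~\eqref{eq:past}: the effective gain is $\eta_t\bar M_t^{-1}$. If the outputs become nearly linearly dependent, this gain need not be small, and the recursion need not resemble any differential equation. The general theorems of stochastic approximation exclude such behaviour by hypothesis.

Part of our analysis resembles the way Tomozei and Massouli\'e~\cite{tm} handle a distributed version of Oja's algorithm. Their auxiliary variables are fed with the increments of the quantities they should track. The tracking error then obeys a recursion of its own, and a crude bound on the growth of the state is enough to control it, before any stability is known. The algorithm~\eqref{eq:alg} has a hidden structure of this kind: to first order, $\bar M^2$ is fed with the increments of $\bar W\bar W'$. This yields a growth bound on every trajectory. We then show that this bound is incompatible with degeneracy, except on a set of zero volume.

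Section~\ref{sec:results} states the results and derives a rate of convergence. Section~\ref{sec:proof} gives the proof, with auxiliary statements established in the appendices. Section~\ref{sec:concl} concludes.

\section{Related Work}

Yang~\cite{yang96} studied PAST by the ODE method, and analysed the convergence of its mean differential equation to the principal subspace; see also~\cite{petrels}. Transferring such a conclusion to the recursion requires the iterates to return to a compact set on which $\bar M$ is invertible. To our knowledge this had not been proved. In the related setting of online matrix factorisation, Mairal et al.~\cite{mairal} assume a lower bound on the corresponding matrix.

Pehlevan et al.~\cite{phc,psc} characterised the equilibria of the network and their linear stability. The survey~\cite{pc} records that no convergence proof exists in the online setting. Centorrino et al.~\cite{cbr} study continuous-time dynamics with separated time scales.

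The closest work is that of Lipshutz and Lipshutz~\cite{ll}, who prove that the mean differential equation of~\eqref{eq:alg} converges from almost every initial state. They point out that its link with the online algorithm needs conditions such as a uniform lower bound on the spectrum of $\bar M$. They examine the online algorithm by simulation, with Gaussian inputs and gains $\gamma/(t+t_0)$. Theorem~\ref{thm:random} covers that setting and proves the lower bound. Their Lemma~2 is the continuous-time counterpart of our tracking identity, and the exceptional set $\mathcal N$ below also appears in their paper.

Guarantees in discrete time are known for other algorithms. Oja and Karhunen~\cite{oja} orthonormalise at each step. Borkar and Meyn~\cite{bm}, followed by~\cite{tm}, divide the update by a stabilising factor and inject noise. Chou and Wang~\cite{cw} treat Oja's rule for a single neuron. Belomestny and Krymova~\cite{bk} give error bounds for a variant of PAST with an orthonormality constraint. Wang et al.~\cite{wel} obtain high-dimensional limits of several trackers, which are informative when the initial estimate is correlated with the target.

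Several of our tools are classical. The volume bound is in the spirit of Ruelle's comparison of volume expansion with folding entropy~\cite{ruelle}. Once degeneracy is excluded, we use the ODE method~\cite{benaim}, and invariant cones to avoid saddle points (compare~\cite{ppw}). The passage from almost every initial state to a given one is an accessibility argument from control theory~\cite{js}. The main new step is the exclusion of degeneracy, in Proposition~\ref{prop:nondeg}.

\section{Recovery of the Principal Subspace}\label{sec:results}

Table~\ref{tab:not} lists general notations. Constants $c,C>0$ may change from line to line. Unless stated otherwise they may depend on the input sequence and the initial state, but not on time.

\begin{table}[ht]
\centering
\begin{tabular}{c|p{.68\textwidth}}
$|\cdot|$, $\|\cdot\|$ & Euclidean (or Frobenius) norm, and operator norm\\
$\preceq$ & The semidefinite order on symmetric matrices\\
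$u^+$, $u^-$ & $\max(u,0)$ and $\max(-u,0)$\\
$\mathcal D$ & The set of states $z=(W,M)$ with $M\succ0$; it is open in a vector space of dimension $d=kn+k(k+1)/2$, and carries Lebesgue measure\\
$P$, $F$, $D$ & The functions $M^{-1}$, $M^{-1}W$ and $WW'-M^2$ of the state\\
$\mathcal N$ & The states for which $M$ has an eigenvector in $\ker W'$
\end{tabular}
\caption{General notations}\label{tab:not}
\end{table}

\subsection{Assumptions on the Inputs}

Define a clock and weights by
$$
\sigma_0=1,\qquad \sigma_t=\prod_{s\le t}(1-\eta_s)^{-1},\qquad a_t=\sigma_t-\sigma_{t-1}=\eta_t\sigma_t .
$$
Then $\log\sigma_t$ is of the order of $\sum_{s\le t}\eta_s$, and in particular $\log t\le C\log\sigma_t$. For the classical gain the weights $a_t$ are constant. We call an input sequence \emph{admissible} if
\begin{subequations}\label{eq:adm}
\begin{align}
&\sigma_t^{-1}\sum_{s\le t}a_s\xi_s\xi_s'\to A\quad\text{for some } A\succ0,\label{A1}\\
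&\lim_{K\to\infty}\limsup_{t\to\infty}\ \sigma_t^{-1}\sum_{s\le t}a_s|\xi_s|^2\,\mathbf 1_{\{|\xi_s|^2>K\}}=0,\label{A2}\\
&|\xi_t|^2=O(t^\beta)\quad\text{for some } 0\le\beta<2\alpha-1.\label{A3}
\end{align}
\end{subequations}
Condition~\eqref{A1} defines the matrix whose eigenspace is sought. The other two conditions hold for any bounded sequence.

Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $A$. A \emph{principal subspace} is the span of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. Put
$$
\mathcal E_*=\{(FA,FAF'):\ FF'=I\text{ and the rows of $F$ span a principal subspace}\}.
$$
We say that the algorithm \emph{converges} if the distance from $\bar z_t=(\bar W_t,\bar M_t)$ to $\mathcal E_*$ tends to zero. In that case $F_tF_t'\to I$, and the eigenvalues of $\bar M_t$ tend to $\lambda_1,\dots,\lambda_k$. If $\lambda_k>\lambda_{k+1}$, then $F_t'F_t$ tends to the orthogonal projection $\Pi$ onto the principal subspace.

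\subsection{Global Convergence}

\begin{theorem}\label{thm:random}
Let Assumption~\ref{ass:gain} hold. Suppose that the inputs are independent, have densities bounded by a common constant, satisfy $\sup_t\mathbb E|\xi_t|^2<\infty$, and are almost surely admissible. Then from every initial state in $\mathcal D\setminus\mathcal N$ the algorithm converges with probability~$1$. From an initial state in $\mathcal N$ it never converges.
\end{theorem}

\begin{theorem}\label{thm:det}
Let Assumption~\ref{ass:gain} hold with $\alpha=1$ and $\gamma\le1$. For every bounded input sequence satisfying~\eqref{A1}, the algorithm converges from Lebesgue almost every initial state.
\end{theorem}

A state with $\operatorname{rank}\bar W_0=k$ is never in $\mathcal N$. Theorem~\ref{thm:random} thus applies to the usual initialisation $\bar M_0=I$, $\bar W_0=(I\ \ 0)$.

\begin{remark}
The hypotheses of Theorem~\ref{thm:random} hold for i.i.d.\ inputs with a bounded density and $\mathbb E|\xi_1|^r<\infty$ for some $r>2/(2\alpha-1)$, with $A=\mathbb E\,\xi_1\xi_1'$. Indeed, \eqref{A3} holds with $\beta=2/r$ by the Borel--Cantelli lemma. Next let $Y_t$ be $\xi_t\xi_t'$ or $|\xi_t|^2\mathbf 1_{\{|\xi_t|^2>K\}}$. It has a moment of order $\min(2,r/2)>1/\alpha$, so $\sum_t\eta_t(Y_t-\mathbb EY_t)$ converges almost surely. Kronecker's lemma gives \eqref{A1} and~\eqref{A2}. In particular, non-degenerate Gaussian inputs are covered for all the gains of Assumption~\ref{ass:gain}.
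\end{remark}

\begin{remark}
Theorem~\ref{thm:det} uses no randomness of the inputs. With the classical gain it covers bounded stationary ergodic inputs, and repeated passes over a finite data set, whenever $A\succ0$. Its exceptional set can be larger than $\mathcal N$. For example, if every input is a multiple of a coordinate vector, then a zero column of $\bar W_0$ remains zero.
\end{remark}

\subsection{Application: A Rate of Convergence}

The exponent below is the one suggested by linearisation. Theorem~\ref{thm:random} allows us to obtain it from any initial state outside $\mathcal N$.

\begin{corollary}
Let Assumption~\ref{ass:gain} hold with $\alpha=1$. Let the inputs be i.i.d., with a bounded density and a finite fourth moment, and suppose that $\lambda_k>\lambda_{k+1}$. From every initial state outside $\mathcal N$, almost surely,
$$
\|F_t(I-\Pi)\|\le t^{-\min\{1/2,\ \gamma(1-\lambda_{k+1}/\lambda_k)\}+o(1)}.
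$$
\end{corollary}

\begin{proof}
Here $\sigma_t\asymp t^\gamma$. Put $\kappa=\gamma\lambda_{k+1}/\lambda_k$ and fix $\nu>\max(\gamma-1/2,\kappa)$. By Kolmogorov's convergence criterion and Kronecker's lemma, $R_t=\sum_{s\le t}a_s(\xi_s\xi_s'-A)$ is almost surely $O(t^\nu)$. The matrix $B_t=\sigma_t\bar W_t(I-\Pi)$ satisfies
$$
B_t=B_{t-1}+\frac{a_t}{\sigma_{t-1}}\bar M_{t-1}^{-1}B_{t-1}A+F_{t-1}(R_t-R_{t-1})(I-\Pi).
$$
By Theorem~\ref{thm:random} and~\eqref{eq:past}, we have $\|\bar M_t^{-1}\|\to1/\lambda_k$ and $\|F_t-F_{t-1}\|\le C|\xi_t|^2/t$. Summation by parts shows that the last terms add up to $O(t^\nu)$. Since $\|B_tA\|\le\lambda_{k+1}\|B_t\|$,
$$
\|B_t\|\le Ct^\nu+\sum_{s\le t}\frac{\kappa+o(1)}{s}\|B_{s-1}\|.
$$
Hence $t^{-\nu}\|B_t\|\le C+(\kappa/\nu+o(1))\max_{1\le s\le t}s^{-\nu}\|B_s\|$, which gives $\|B_t\|=O(t^\nu)$. Finally, $F_t(I-\Pi)=\sigma_t^{-1}\bar M_t^{-1}B_t=O(t^{\nu-\gamma})$.
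\end{proof}

\section{Tracking and Volume Expansion}\label{sec:proof}

We first remove the gains from the recursion. Put
$$
x_t=\sqrt{a_t}\,\xi_t,\qquad y_t=F_{t-1}x_t,\qquad z_t=(W_t,M_t)=\sigma_t\bar z_t .
$$
The filters are unchanged, and \eqref{eq:alg} becomes $z_t=\Phi_{x_t}(z_{t-1})$, where
\begin{equation}\label{eq:Phi}
\Phi_x(W,M)=(W+yx',\ M+yy'),\qquad y=M^{-1}Wx .
\end{equation}
To a state $z$ and an input $x$ we attach the numbers
$$
\mu=|x|^2-|y|^2,\qquad p=\Tr P,\qquad q=y'Py,
$$
and the Jacobian determinant $J$ of $\Phi_x$ at $z$. Their values at $(z_{t-1},x_t)$ are written $\mu_t,p_t,q_t,J_t$. We also write $P_t=M_t^{-1}$ and $D_t=W_tW_t'-M_t^2$. Note that $P_t$ and $p_t$ are non-increasing.

The idea is simplest for the classical gain and bounded inputs. The state $z_t$ then stays in a region whose volume is polynomial in $t$. On the other hand, $\log J_t$ behaves like $\mu_tp_t$, and the energy $\mu_t$ missed by the outputs is positive on average because $k<n$. A set of trajectories of positive volume must therefore satisfy $\sum_{s\le t}p_s=O(\log t)$. This forces $M_t$ to be of order $t$ in every direction, at least along a subsequence. To make this rigorous we must account for steps at which $\Phi_x$ folds the state space or has a small Jacobian.

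\subsection{The Tracking Error}

Choose $\rho_0$ with $-\rho_0M_0\preceq D_0\preceq\rho_0M_0$, and put
$$
\hat a_t=\max_{s\le t}a_s,\qquad \rho_t=\max\{\rho_0,\ \hat a_t,\ |x_1|^2,\dots,|x_t|^2\}.
$$

\begin{lemma}\label{lem:track}
For every admissible input sequence and every initial state, the following hold.
\begin{enumerate}[(a)]
\item $D_t=D_{t-1}+\mu_ty_ty_t'$.
\item $F_tF_t'\preceq I+\rho_tP_t$ and $\mu_t^-\le\rho_tq_t$.
\item $|z_t|\le C\sigma_t^2$ and $\sum_{s\le t}\min(1,q_s)\le C\log\sigma_t$.
\item There is $K_1$ such that $m_s=\min(\mu_s^+,K_1a_s)$ satisfies $\sum_{s\le t}m_s\ge\frac{\lambda_n}2\sum_{s\le t}a_s-C$.
\item $\hat a_t\le C\max(1,a_t)$ and $\rho_t\log\sigma_t\log t=o(\sigma_t)$.
\end{enumerate}
\end{lemma}

Part (a) is the tracking identity: the increments of $WW'$ and $M^2$ agree up to a term of fourth order in $x_t$. Part (c) plays the role of the growth bound in~\cite{tm}. Part (d) says that the outputs miss a fixed share of the input energy, however the filters move.

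\subsection{A Bound on Volume Expansion}

Given $x$, call a state \emph{regular} if $q\le1/8$ and $\mu^-p\le1/2$.

\begin{lemma}\label{lem:jac}
Fix $x\in\R^n$.
\begin{enumerate}[(a)]
\item $J=\det\big(I+P(\mu I-yy')\big)$. The preimage of a null set under $\Phi_x$ is null.
\item At a regular state, $J\ge3/8$ and $\log J\ge\log(1+\mu^+p)-2\mu^-p-4q$.
\item Every state has at most $3^k$ preimages with $J\ne0$, and at most one regular preimage.
\end{enumerate}
\end{lemma}

Fix an integer $K\ge1$. We call step $s$
\begin{itemize}
\item \emph{stiff} if $a_sp_s\ge K$;
\item \emph{exceptional} if $a_s\Tr P_s<K$ and $z_{s-1}$ is not regular for $x_s$;
\item \emph{plain} if it is neither stiff nor exceptional.
\end{itemize}
A step may be both stiff and exceptional. Since $\Tr P_s\le p_s$, a plain step starts from a regular state. We account for folding by the weights
$$
\omega_s=\begin{cases}
3^{-k}&\text{if } a_s\Tr P_s\ge K,\\
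3^{-k}s^{-2}&\text{if step $s$ is exceptional},\\
1&\text{otherwise.}
\end{cases}
$$
The first case occurs only at stiff steps.

\begin{lemma}\label{lem:vol}
Fix an admissible input sequence. For almost every $z_0$ and every $K$ there is $C$ such that, for all $t\ge1$,
\begin{equation}\label{eq:vol}
\sum_{s\le t}\log(\omega_s|J_s|)\le C\log\sigma_t .
\end{equation}
\end{lemma}

\begin{proof}
Fix $K$ and regard $\omega_s$ as a function of $z_{s-1}$. The condition $a_s\Tr P_s\ge K$ depends only on the image $z_s$. By Lemma~\ref{lem:jac}(c), the sum of $\omega_s$ over the preimages of a given state that have $J\ne0$ is therefore at most $1+s^{-2}$. The area formula gives, for measurable $g\ge0$,
$$
\int_{\mathcal D}\omega_s|J_s|\,g(\Phi_{x_s}(z))\,dz\le(1+s^{-2})\int_{\mathcal D}g(z)\,dz .
$$
Iterate this with $g(z)=(1+|z|)^{-d-1}$, multiply by $t^{-2}$ and sum over $t$:
$$
\int_{\mathcal D}\ \sum_{t\ge1}t^{-2}(1+|z_t|)^{-d-1}\prod_{s\le t}\omega_s|J_s|\ dz_0<\infty .
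$$
The terms of the series are thus bounded for almost every $z_0$. Take logarithms and apply Lemma~\ref{lem:track}(c).
\end{proof}

\subsection{Exclusion of Degeneracy}

We call a trajectory \emph{tame} if there are $K$ and $C$ such that, for all $t\ge1$,
\begin{equation}\label{eq:tame}
|J_t|\ge(2t)^{-C}\qquad\text{and}\qquad
\sum_{s\le t,\ s\text{ stiff}}\big(\log|J_s|-k\log3-1\big)\ge-C .
\end{equation}
We call it \emph{non-degenerate} if $F_tF_t'\to I$ and $\liminf_t\Tr\bar M_t^{-1}<\infty$.

\begin{prop}\label{prop:nondeg}
Fix an admissible input sequence. For almost every initial state, if the trajectory is tame then it is non-degenerate.
\end{prop}

\begin{proof}
Consider a trajectory satisfying \eqref{eq:vol} and~\eqref{eq:tame} with the same $K$. Let $b_t$ be the number of exceptional steps up to time $t$, and put
$$
\hat p_s=\min(p_s,1/\hat a_s),\qquad u_t=\max_{s\le t}\rho_s\hat p_s,\qquad
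\theta_s=(1+\rho_s\hat p_s)\min(1,q_s).
$$
The sequence $\hat p_s$ is non-increasing. By Lemma~\ref{lem:track}(e) and $p_s\le p_1$,
\begin{equation}\label{eq:phat}
a_sp_s\le2K\quad\Longrightarrow\quad p_s\le C\hat p_s .
\end{equation}

\emph{Error terms.} At a plain step, Lemma~\ref{lem:track}(b) and~\eqref{eq:phat} give $2\mu_s^-p_s+4q_s\le C\theta_s$.

At an exceptional step we have $\theta_s\ge c$. This is clear if $q_s>1/8$. Otherwise $M_s\preceq(1+q_s)M_{s-1}$ gives $a_sp_s\le2a_s\Tr P_s<2K$, and then $1/2<\mu_s^-p_s\le C\rho_s\hat p_sq_s$. By Lemma~\ref{lem:track}(c),
\begin{equation}\label{eq:b}
c\,b_t\le\sum_{s\le t}\theta_s\le C(1+u_t)\log\sigma_t .
\end{equation}

\emph{The main inequality.} Let $t\ge2$. We bound the left side of~\eqref{eq:vol} from below. For plain steps we use Lemma~\ref{lem:jac}(b), and for stiff steps the second part of~\eqref{eq:tame}. By the first part of~\eqref{eq:tame} and the definition of $\omega_s$, each exceptional step costs at most a further $C\log t$. We obtain
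\begin{equation}\label{eq:mid}
\sum_{s\le t,\ s\text{ plain}}\log(1+\mu_s^+p_s)+\#\{s\le t:\ s\text{ not plain}\}
\le C\big[(1+u_t)\log\sigma_t+b_t\log t\big].
\end{equation}
For every $s$ we have $m_s\hat p_s\le K_1$, and hence $\log(1+\mu_s^+p_s)\ge m_s\hat p_s/(1+K_1)$. The left side of~\eqref{eq:mid} is therefore at least $(1+K_1)^{-1}\sum_{s\le t}m_s\hat p_s$. Since $\hat p_s$ is non-increasing, Lemma~\ref{lem:track}(d) and summation by parts give $\sum_{s\le t}m_s\hat p_s\ge\frac{\lambda_n}2\sum_{s\le t}a_s\hat p_s-C$. Thus
\begin{equation}\label{eq:main}
\sum_{s\le t}a_s\hat p_s\le C\big[(1+u_t)\log\sigma_t+b_t\log t\big].
\end{equation}

\emph{First use of~\eqref{eq:main}.} Its left side is at least $(\sigma_t-1)\hat p_t$. With \eqref{eq:b} and Lemma~\ref{lem:track}(e), this yields
$$
\rho_t\hat p_t\le C(1+u_t)\frac{\rho_t\log\sigma_t\log t}{\sigma_t}=o(1+u_t).
$$
Applying this at the times when $u_t=\rho_t\hat p_t$ shows that $u_t$ is bounded. Hence $\rho_t\hat p_t\to0$. As $\rho_t\ge\hat a_t$, we have $\hat p_t=p_t$ for large $t$, and so $\rho_tp_t\to0$.

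By Lemma~\ref{lem:track}(b), $F_t$ is bounded. Hence $|\mu_t|\le C\rho_t$, and Lemma~\ref{lem:track}(a) gives $-C\rho_tM_t\preceq D_t\preceq\rho_tM_t$. It follows that $F_tF_t'-I=P_tD_tP_t\to0$. Moreover $q_t\le p_t|y_t|^2\le C\rho_tp_t\to0$. Thus $\theta_t\to0$, and only finitely many steps are exceptional.

\emph{Second use of~\eqref{eq:main}.} Both $u_t$ and $b_t$ are now known to be bounded. Therefore
$$
\sum_{s\le t}\eta_s\Tr\bar M_s^{-1}=\sum_{s\le t}a_s\Tr P_s\le\sum_{s\le t}a_sp_s\le C\log\sigma_t\le C\sum_{s\le t}\eta_s .
$$
Since $\sum_s\eta_s=\infty$, we conclude that $\liminf_t\Tr\bar M_t^{-1}<\infty$.
\end{proof}

\subsection{Proofs of the Theorems}

Three further statements are needed. The first verifies tameness, the second treats non-degenerate trajectories, and the third shows that random inputs spread out the state.

\begin{lemma}\label{lem:tame}
In the setting of Theorem~\ref{thm:random}, the trajectory from any given initial state is almost surely tame. In the setting of Theorem~\ref{thm:det}, the trajectory from almost every initial state is tame.
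\end{lemma}

\begin{prop}\label{prop:ode}
Fix an admissible input sequence. For almost every initial state, if the trajectory is non-degenerate then the algorithm converges.
\end{prop}

\begin{lemma}\label{lem:ac}
If $z_0\notin\mathcal N$, there is $T$ such that the map $(x_1,\dots,x_T)\mapsto z_T$ has a surjective differential almost everywhere.
\end{lemma}

Theorem~\ref{thm:det} follows from Lemma~\ref{lem:tame} and Propositions~\ref{prop:nondeg} and~\ref{prop:ode}.

In the setting of Theorem~\ref{thm:random}, the same three statements and Fubini's theorem give almost sure convergence from almost every initial state. This also applies to the algorithm started at a later time $T$, since the shifted inputs and gains satisfy the same hypotheses. Now let $z_0\notin\mathcal N$ and take $T$ from Lemma~\ref{lem:ac}. The state $\bar z_T$ has a density and is independent of $(\xi_t)_{t>T}$. Hence the algorithm converges almost surely.

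Finally, suppose that $v$ is an eigenvector of $M_0$ with $W_0'v=0$. By induction, $v'y_t=0$, $M_tv=M_0v$ and $W_t'v=0$ for all $t$. Then $F_t'v=0$ for all $t$, and $F_tF_t'$ cannot tend to $I$. \hfill$\Box$

\section{Conclusions}\label{sec:concl}

We proved that PAST, and with it the online Hebbian/anti-Hebbian algorithm, recovers the principal subspace without any safeguard on the matrix that it inverts. For independent inputs with bounded densities, the only initial states that fail are those in which some combination of the outputs is silent forever.

Several questions are not settled here. Our results are asymptotic, and give no bound on the time needed to leave a nearly degenerate state. They do not cover constant gains, for which the natural question is stability in distribution. They also require equal gains for $\bar W$ and $\bar M$. When $\bar M$ has the larger gain, the factor $|x|^2-|y|^2$ in the Jacobian is replaced by one that may be negative on average, so a different argument would be needed.

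\appendix

\section{Proof of Lemma~\ref{lem:track}}

(a) Since $Wx=My$,
\begin{align*}
(W+yx')(W+yx')'&=WW'+Myy'+yy'M+|x|^2yy',\\
(M+yy')^2&=M^2+Myy'+yy'M+|y|^2yy'.
\end{align*}
Subtract the second line from the first.

(b) As $\mu_s\le\rho_t$ for $s\le t$, part (a) gives $D_t\preceq\rho_tM_t$. Hence $F_tF_t'=I+P_tD_tP_t\preceq I+\rho_tP_t$. Consequently
$$
0\le|x_t-F_{t-1}'y_t|^2=|x_t|^2-2|y_t|^2+y_t'F_{t-1}F_{t-1}'y_t\le\mu_t+\rho_tq_t .
$$

(c) By~\eqref{A1}, $\sum_{s\le t}|x_s|^2\le C\sigma_t$, and so $\rho_t\le C\sigma_t$. By (b), $|y_s|^2\le C\sigma_t|x_s|^2$ for $s\le t$. Summing the increments in~\eqref{eq:Phi} gives $|z_t|\le C\sigma_t^2$. Since $\det M_s=(1+q_s)\det M_{s-1}$,
$$
\sum_{s\le t}\min(1,q_s)\le2\sum_{s\le t}\log(1+q_s)=2\log\frac{\det M_t}{\det M_0}\le C\log\sigma_t .
$$

(d) Let $S_t=W_0'P_0W_0+\sum_{s\le t}x_sx_s'$. The matrix
$$
\begin{pmatrix}M_t&W_t\\W_t'&S_t\end{pmatrix}
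$$
is positive semidefinite at $t=0$ and has positive semidefinite increments. Hence $S_t-W_t'P_tW_t\succeq0$. Since $k<n$, the kernel of $W_t$ contains a unit vector. Evaluating on that vector gives $\Tr(S_t-W_t'P_tW_t)\ge\lambda_{\min}(S_t)$.

On the other hand, $\Tr(W_t'P_tW_t)=\Tr M_t+\Tr(P_tD_t)$. Using (a), we find
$$
\Tr(S_t-W_t'P_tW_t)=\Tr\big((P_0-P_t)D_0\big)+\sum_{s\le t}\mu_s(1-y_s'P_ty_s).
$$
The first term is bounded, and $0\le y_s'P_ty_s\le1$ because $y_sy_s'\preceq M_t$. Therefore
$$
\sum_{s\le t}\mu_s^+\ge\lambda_{\min}(S_t)-C=(\lambda_n-o(1))\sigma_t .
$$
Finally, $\mu_s^+-m_s\le a_s|\xi_s|^2\mathbf 1_{\{|\xi_s|^2>K_1\}}$. By~\eqref{A2}, the claim holds for $K_1$ large enough.

(e) By~\eqref{A3}, $\rho_t\le C\max(1,\max_{s\le t}a_ss^\beta)$. If $\alpha=1$, then $\sigma_t\asymp t^\gamma$ and $a_t\asymp t^{\gamma-1}$. Thus $\rho_t/\sigma_t=O(t^{-\gamma}+t^{\beta-1})$, and both claims follow.

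If $\alpha<1$, then $a_t\to\infty$. Also $a_t\ge a_{t-1}$ for large $t$, since this inequality is equivalent to $1/\eta_t-1/\eta_{t-1}\le1$. Hence $\hat a_t\le Ca_t$ and $\rho_t/\sigma_t=O(t^{\beta-\alpha})$. It remains to note that $\log\sigma_t=O(t^{1-\alpha})$ and $\beta<2\alpha-1$. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:jac}}

(a) Write $\Phi_x(z)=z+G(Y(z))$, where $Y(z)=PWx$ and $G(y)=(yx',yy')$. The differentials are
$$
dG(v)=(vx',\ vy'+yv'),\qquad dY(\delta W,\delta M)=P(\delta W\,x-\delta M\,y).
$$
Hence $dY\,dG=P(\mu I-yy')$, and the formula follows from $\det(I+dG\,dY)=\det(I+dY\,dG)$.

The function $J$ is rational in $z$ and is positive when $W=0$. Thus $\Phi_x$ is a local diffeomorphism outside a closed null set. This proves the second claim.

(b) At a regular state $\mu^-\|P\|\le1/2$, so $M+\mu I\succeq M/2$. Therefore
$$
J=\det(I+\mu P)\big(1-y'(M+\mu I)^{-1}y\big)\ge(1+\mu p)(1-2q)\ge3/8 .
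$$
The logarithmic bound follows from $\log(1-u)\ge-2u$ on $[0,1/2]$.

(c) A preimage of $(\tilde W,\tilde M)$ is determined by its output $y$. With $w=\tilde Wx$, this output solves
$$
\big(\tilde M+(|x|^2-|y|^2)I\big)\,y=w .
$$
This is a system of $k$ cubic equations in $y$. Its Jacobian matrix is $\tilde M+\mu I-2yy'=M+\mu I-yy'$, which is invertible exactly when $J\ne0$. By B\'ezout's theorem there are at most $3^k$ solutions with an invertible Jacobian matrix.

Now consider the convex function
$$
\psi(\nu)=\nu+|(\tilde M+\nu I)^{-1}w|^2,\qquad\nu>-\lambda_{\min}(\tilde M).
$$
For a regular preimage, $\mu$ lies in this interval and $\psi(\mu)=|x|^2$. The derivative of $\psi$ at $\mu$ is $1-2y'(\tilde M+\mu I)^{-1}y\ge1-4q>0$. A convex function takes a given value at most once with a positive derivative. Hence $\mu$ is determined, and so is $y=(\tilde M+\mu I)^{-1}w$. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:tame}}

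\emph{Random inputs.} We use the inequality of Brudnyi and Ganzburg~\cite{bg}: if $B\subset\R^n$ is a convex body, $E\subset B$ has positive volume, and $Q$ is a polynomial of degree at most $m$, then
$$
\sup_B|Q|\le\Big(\frac{4n\operatorname{vol}B}{\operatorname{vol}E}\Big)^m\sup_E|Q| .
$$
Let $\mathcal F_s$ be the $\sigma$-field generated by $\xi_1,\dots,\xi_s$. Given $\mathcal F_{s-1}$, the Jacobian $J_s$ is a polynomial in $\xi_s$ of degree at most $2k$. At a unit vector of $\ker F_{s-1}$ its value is $\det(I+a_sP_{s-1})\ge1+a_sp_s$. Apply the inequality to the ball of radius $R\ge1$, and Markov's inequality outside this ball. For $0<\varepsilon\le1$ we get
$$
\mathbb P\big(|J_s|\le\varepsilon(1+a_sp_s)\mid\mathcal F_{s-1}\big)\le C\big(R^n\varepsilon^{1/(2k)}+R^{-2}\big)\le C\varepsilon^{2\delta},
$$
on choosing $\delta=1/(2k(n+2))$ and $R=\varepsilon^{-\delta}$. In this part of the proof $C$ is deterministic.

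It follows that almost surely no $J_s$ vanishes. Taking $\varepsilon=s^{-1/\delta}$ and using the Borel--Cantelli lemma proves the first part of~\eqref{eq:tame}.

Integrating the same tail bound gives $\mathbb E(|J_s|^{-\delta}\mid\mathcal F_{s-1})\le C(1+a_sp_s)^{-\delta}$. Whether step $s$ is stiff is determined by $\mathcal F_{s-1}$. For a large enough deterministic $K$, the process
$$
\prod_{s\le t,\ s\text{ stiff}}\big(3^ke/|J_s|\big)^\delta
$$
is therefore a non-negative supermartingale. It is almost surely bounded, which is the second part of~\eqref{eq:tame}.

\emph{Bounded inputs.} When $\alpha=1$ and $\gamma\le1$, the weights $a_t$ are bounded. If $K>p_1\sup_ta_t$, there are no stiff steps. The sequence $\rho_t$ is bounded, so $F_t$, $y_t$ and $q_t$ are bounded by Lemma~\ref{lem:track}(b). The Sherman--Morrison formula gives
$$
p_t-p_{t+1}=\frac{|P_{t-1}y_t|^2}{1+q_t},
$$
and the left side is summable. Hence $P_{t-1}y_t\to0$, so $q_t\to0$ and $\mu_t^-p_t\le\rho_tq_tp_1\to0$. All late steps thus start from regular states and have $J_t\ge3/8$. By Lemma~\ref{lem:jac}(a) and its proof, for almost every $z_0$ no $J_t$ vanishes. This proves~\eqref{eq:tame}. \hfill$\Box$

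\section{Proof of Proposition~\ref{prop:ode}}

For a symmetric $n\times n$ matrix $H$, put $h(z)[H]=(FH,FHF')$. This is linear in $H$ and unchanged when $z$ is multiplied by a positive number. Moreover $\Phi_x(z)=z+h(z)[xx']$. Since $W=MF$, the differential of $D$ satisfies
\begin{equation}\label{eq:dD}
dD(z)\,h(z)[H]=FHW'+WHF'-FHF'M-MFHF'=0 .
\end{equation}

\subsection{The Mean Flow}

Let $\varphi_v$ be the flow of $\dot z=h(z)[A]-z$, that is,
$$
\dot W=FA-W,\qquad\dot M=FAF'-M .
$$
By~\eqref{eq:dD}, $\dot D=-2D$. The set $\mathcal O=\{D=0\}=\{FF'=I\}$ is therefore invariant, as observed in~\cite{ll}. On this set $\lambda_nI\preceq FAF'\preceq\lambda_1I$, and so
\begin{equation}\label{eq:Mflow}
(1-e^{-v})\lambda_nI\preceq M(v)-e^{-v}M(0)\preceq(1-e^{-v})\lambda_1I .
\end{equation}
In particular, solutions starting in $\mathcal O$ exist for all $v\ge0$.

Let $V=\frac23\Tr M^3-\Tr(WAW')$. On $\mathcal O$ we have $M^2=WW'$, and hence
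$$
\dot V=2\Tr\big((MW-WA)'\dot W\big)=-2\Tr(\dot W'M\dot W).
$$
This is negative except on the set $\mathcal E$ of pairs $(FA,FAF')$ such that $FF'=I$ and the row space of $F$ is invariant under $A$. The points of $\mathcal E$ are equilibria.

Consider the compact group of maps $(W,M)\mapsto(OWU,OMO')$, where $O$ and $U$ are orthogonal and $UA=AU$. These maps are linear isometries which preserve $V$ and commute with the flow. The set $\mathcal E$ consists of finitely many orbits, one for each possible spectrum of $M$. Each orbit is a compact smooth submanifold, and $\mathcal E_*$ is one of them.

At a point of $\mathcal E\setminus\mathcal E_*$ there are unit vectors $u$ and $w$ with $Mu=\lambda u$, $Aw=\tilde\lambda w$, $Fw=0$ and $\tilde\lambda>\lambda$. Then $(uw',0)$ is an eigenvector of the linearised vector field, with eigenvalue $\tilde\lambda/\lambda-1>0$.

\subsection{Averaging}

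For $t\le r$, let $\Psi_{t,r}$ be the map that sends $\bar z_t$ to $\bar z_r$.

\begin{lemma}\label{lem:avg}
Let $T>0$, and let $\mathcal K\subset\mathcal D$ be a compact set from which the flow is defined up to time $T$. As $t\to\infty$, the map $\Psi_{t,r}-\varphi_{\log(\sigma_r/\sigma_t)}$ and its differential tend to zero, uniformly on $\mathcal K$ and over $r\ge t$ with $\sigma_r\le e^T\sigma_t$.
\end{lemma}

\begin{proof}
The points $\zeta_r=z_r/\sigma_t$ satisfy $\zeta_r=\zeta_{r-1}+h(\zeta_{r-1})[H_r]$, where $H_r=x_rx_r'/\sigma_t$. The solution of $d\zeta/dv=h(\zeta)[A]$ with $\zeta(1)=z$ is $v\,\varphi_{\log v}(z)$.

Let $X_r$ consist of $\zeta_r$ and its differential with respect to $\zeta_t$. It obeys a recursion $X_r=X_{r-1}+g(X_{r-1})[H_r]$, with $g$ smooth in $X$ and linear in $H$. The corresponding pair for the differential equation solves $dX/dv=g(X)[A]$. Cut off $g$ outside a compact neighbourhood of these solutions, so that it becomes bounded and Lipschitz.

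Divide $[1,e^T]$ into intervals of length $\delta$, and group the indices $r$ by the interval containing $\sigma_r/\sigma_t$. By~\eqref{A1} and $\sigma_r/\sigma_{r-1}\to1$, in each group $\sum H_r\to\delta A$ and $\sum|H_r|\to\delta\Tr A$. Within a group $X$ therefore moves by $O(\delta)$, and its total increment is $\delta g(X)[A]+O(\delta^2)+o(1)$. This is a perturbed Euler scheme, and Gronwall's inequality bounds its error by $O(\delta)+o(1)$. Let $t\to\infty$ and then $\delta\to0$. In particular the cut-off is never reached for large $t$.
\end{proof}

For $T>0$, let $t_j$ be the first time at which $\sigma_t\ge e^{jT}$, and put $\Psi_j=\Psi_{t_j,t_{j+1}}$. By the lemma, applied with $2T$, we have $\Psi_j\to\varphi_T$ in $C^1$ on a neighbourhood of any compact subset of $\mathcal O$.

\subsection{Convergence to an Orbit of Equilibria}

Consider a non-degenerate trajectory. Since $F_t$ is bounded, there is $b\ge\lambda_1$ with $\bar M_t\preceq bI$ for all $t$. There is also $0<\delta\le\lambda_n/2$ with $\bar M_t\succeq\delta I$ for infinitely many $t$. By~\eqref{eq:Mflow}, the compact set
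$$
\mathcal K=\{z\in\mathcal O:\ (\delta/2)I\preceq M\preceq bI\}
$$
is forward invariant. Because $F_tF_t'\to I$, the state $\bar z_t$ is within $o(1)$ of a point of $\mathcal O$ with the same $M$ component.

Suppose that $t$ is large and $\bar M_t\succeq\delta I$. Let $r$ be the first time with $\sigma_r\ge2\sigma_t$. Lemma~\ref{lem:avg} and~\eqref{eq:Mflow} give $\bar M_s\succeq(\delta/2)I$ for $t\le s\le r$, and $\bar M_r\succeq\delta I$. By induction, $\operatorname{dist}(\bar z_t,\mathcal K)\to0$.

Take $T=1$ and put $\zeta_j=\bar z_{t_j}$. Then $\zeta_{j+1}=\varphi_1(\zeta_j)+o(1)$, so $V(\zeta_{j+1})\le V(\zeta_j)+o(1)$. Moreover, for each neighbourhood $U$ of $\mathcal E$ there is $c>0$ such that
\begin{equation}\label{eq:dec}
V(\zeta_{j+1})\le V(\zeta_j)-c\qquad\text{for all large $j$ with }\zeta_j\notin U .
\end{equation}
Let $\ell$ be outside the finite set $V(\mathcal E)$. If $V(\zeta_j)\le\ell<V(\zeta_{j+1})$ for infinitely many $j$, then $V(\zeta_j)\to\ell$ along these indices. The corresponding $\zeta_j$ stay away from $\mathcal E$, which contradicts~\eqref{eq:dec}. Hence $V(\zeta_j)$ converges, and \eqref{eq:dec} gives $\operatorname{dist}(\zeta_j,\mathcal E)\to0$.

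It follows that $\zeta_{j+1}-\zeta_j\to0$, so $\zeta_j$ approaches a single orbit $\mathcal S\subset\mathcal E$. By Lemma~\ref{lem:avg}, $\operatorname{dist}(\bar z_t,\mathcal S)\to0$.

\subsection{Avoidance of Non-principal Orbits}

Let $\mathcal S\ne\mathcal E_*$ be an orbit in $\mathcal E$. We show that the initial states with $\operatorname{dist}(\bar z_t,\mathcal S)\to0$ form a null set.

For $o\in\mathcal S$, let $L_o$ be the linearised vector field. Let $\pi_o\ne0$ be its spectral projection for the eigenvalues of positive real part. The maps $L_o$ are orthogonally conjugate to one another, and $\pi_o$ is continuous in $o$. The tangent space of $\mathcal S$ at $o$ lies in $\ker L_o$, so
\begin{equation}\label{eq:flat}
|\pi_o(\tilde o-o)|\le C|\tilde o-o|^2\qquad(o,\tilde o\in\mathcal S).
\end{equation}
The differential of $\varphi_T$ at $o$ is $e^{TL_o}$. Choose $T$ so large that, for some $m\ge4$, this map expands the range of $\pi_o$ by a factor at least $m$ and has norm at most $m/4$ on $\ker\pi_o$. Define the cones
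$$
\mathcal C_o=\{\Delta:\ |\Delta-\pi_o\Delta|\le|\pi_o\Delta|\}.
$$

Since $\Psi_j\to\varphi_T$ in $C^1$, the following holds for all small $r>0$ and all large $j$. Let $z$, $\tilde z$ and $\tilde o\in\mathcal S$ be within $r$ of $o$, and suppose that $\Delta=\tilde z-z\in\mathcal C_o$. Then $\tilde\Delta=\Psi_j(\tilde z)-\Psi_j(z)$ satisfies
\begin{equation}\label{eq:cone}
\tilde\Delta\in\mathcal C_{\tilde o},\qquad|\pi_{\tilde o}\tilde\Delta|\ge2|\pi_o\Delta|,\qquad|\tilde\Delta|\le C|\Delta|,
\end{equation}
with $C$ independent of $r$.

Let $Z_j$ be the closed set of points which lie within $r^2$ of $\mathcal S$, and whose successive images under $\Psi_j,\Psi_{j+1},\dots$ all do so too. Take two points of $Z_j$, with trajectories $\zeta_i$ and $\zeta_i+\Delta_i$ for $i\ge j$. Let $o_i$ be a point of $\mathcal S$ nearest to $\zeta_i$. As $\varphi_T$ fixes $\mathcal S$ pointwise, we have $|o_{i+1}-o_i|\le r$ when $r$ is small and $j$ is large.

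Suppose that $\Delta_j\in\mathcal C_{o_j}$ and $0<|\Delta_j|\le r/2$. By~\eqref{eq:cone}, there is a first $i$ with $|\Delta_i|>r/2$. For this $i$ we have $|\Delta_i|\le Cr$ and $\Delta_i\in\mathcal C_{o_i}$, so that $|\pi_{o_i}\Delta_i|\ge r/4$. But both trajectories are within $r^2$ of $\mathcal S$, and \eqref{eq:flat} gives $|\pi_{o_i}\Delta_i|\le Cr^2$. This is a contradiction for small $r$.

Fix such an $r$. For large $j$, each point of $Z_j$ is the vertex of a truncated cone with non-empty interior which contains no other point of $Z_j$. Thus $Z_j$ has no Lebesgue density point, and is null. If $\operatorname{dist}(\bar z_t,\mathcal S)\to0$, then $\bar z_{t_j}\in Z_j$ for all large $j$. By Lemma~\ref{lem:jac}(a), this confines $z_0$ to a countable union of null sets. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:ac}}

\emph{Reaching full rank.} Let $z\notin\mathcal N$ have $\operatorname{rank}W<k$. The range of $W$ is not invariant under $P$, since otherwise $\ker W'$ would contain an eigenvector of $M$. Hence, for $x$ outside two proper subspaces, $y=PWx$ is not in the range of $W$ and $x$ is not in the range of $W'$. For such $x$, the rank of $W+yx'$ exceeds that of $W$. As $\mathcal N$ is closed in $\mathcal D$, the new state is outside $\mathcal N$ when $x$ is small. Thus rank $k$ can be reached in at most $k$ steps.

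\emph{An invariant manifold.} The map $G_T:(x_1,\dots,x_T)\mapsto z_T$ is real analytic on $\R^{nT}$. Its differential has maximal rank outside a closed null set. This maximal rank is non-decreasing in $T$, because $\Phi_0$ is the identity. Choose $T\ge k$ at which it has reached its final value $r$. We must show that $r=d$.

By analyticity there is a point $\mathbf x$ at which $dG_T$ has rank $r$ and $W_T$ has rank $k$. The map $G_{T+1}$ has constant rank $r$ near $(\mathbf x,0)$. It sends a neighbourhood of this point onto a submanifold $\mathcal X$ of dimension $r$. The map $G_T=G_{T+1}(\cdot,0)$ sends a small neighbourhood of $\mathbf x$ onto a relatively open subset $\mathcal X_0$ of $\mathcal X$, on which $W$ has rank $k$. For $z\in\mathcal X_0$ and $x\in\R^n$, the segment
$$
z(s)=\Phi_{\sqrt s\,x}(z)=z+s\,h(z)[xx']
$$
therefore lies in $\mathcal X_0$ for small $s\ge0$. By linearity, all the vector fields $h[H]$ are tangent to $\mathcal X_0$, and so are their Lie brackets. Fix $z\in\mathcal X_0$ and let $\mathcal T$ be the tangent space there.

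\emph{Directions that change $D$.} The vector $s^{-1}\big(h(z)-h(z(s))\big)[xx']$ is tangent at $z(s)$. The tracking identity gives $D(z(s))=D(z)+s^2\mu yy'$. Together with~\eqref{eq:dD}, this shows that $dD(z(s))$ maps this vector to $2\mu yy'$. Letting $s\to0$, we get $\mu yy'\in dD(z)\mathcal T$.

The set of $x$ with $\mu\ne0$ is open, and is non-empty because $\ker F\ne0$. Since $F$ is onto, the corresponding matrices $yy'$ span all symmetric $k\times k$ matrices. Hence $dD(z)$ maps $\mathcal T$ onto that space.

\emph{Directions that preserve $D$.} It remains to prove that $\ker dD(z)\subset\mathcal T$. The map $\delta M\mapsto M\,\delta M+\delta M\,M$ is invertible, so this kernel is parametrised by the component $\delta W\in\R^{k\times n}$. By~\eqref{eq:dD}, it contains the fields $h[H]$ and their brackets. The fields themselves give $\delta W=FH$. As $F$ has rank $k$, these are exactly the matrices for which $\delta W\,F'$ is symmetric.

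Let $w$ be a unit vector in $\ker F$. For $i=1,2$, take $u_i$ in the range of $F'$, and put $v_i=Fu_i$ and $H_i=u_iw'+wu_i'$. At $z$ we have $h[H_i]=(v_iw',0)$, and the derivative of $F$ in this direction is $Pv_iw'$. The bracket of the two fields therefore has
$$
\delta W=Pv_1w'H_2-Pv_2w'H_1=P(v_1u_2'-v_2u_1').
$$
Thus $\delta W\,F'=P\Omega$, where $\Omega=v_1v_2'-v_2v_1'$. The antisymmetric part of $P\Omega$ is $(P\Omega+\Omega P)/2$. The matrices $\Omega$ span the antisymmetric matrices, and $\Omega\mapsto P\Omega+\Omega P$ is a bijection of that space. The fields and their brackets thus span $\ker dD(z)$. We conclude that $r=d$. \hfill$\Box$

\end{document}
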